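\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Learning Convex Sets and Log-Concave Distributions\\ with $(1/\eps)^{O(d)}$ Samples}
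\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of three basic learning problems in $\R^d$, up to a constant factor in the exponent: agnostically learning a convex set under an unknown log-concave distribution, learning a convex body from uniform samples, and estimating a log-concave density. At accuracy $\eps$, the answer for each is $(1/\eps)^{\Theta(d)}$. Earlier upper bounds have the form $(d/\eps)^{O(d)}$, which at constant accuracy leaves a gap between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. The convex hull of the sample and the log-concave maximum likelihood estimator do require $2^{\Omega(d\log d)}$ samples, so both are suboptimal by a superexponential factor.

Our proof does not approximate the boundary of the set. It encodes the set by the potential of an optimal transport map into it. The third derivatives of this potential have norm at most $\sqrt d$, which lets us describe it to accuracy $1/d$ with $2^{O(d)}$ numbers. We show that this accuracy is enough to recover the set.
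\end{abstract}

\section{Introduction}

Convexity is one of the few assumptions that permit learning without any parametric description of the target. Convex sets, which are intersections of arbitrarily many halfspaces, have infinite VC dimension already in the plane. Nevertheless, under the Gaussian distribution on $\R^d$ they can be agnostically learned to constant accuracy from $2^{\widetilde O(\sqrt d)}$ examples \cite{KOS08}. In the unsupervised setting, a convex body can be learned from points drawn uniformly inside it \cite{GR09,Bru16}, and a log-concave density can be estimated with no smoothness assumption \cite{KS16,DKS17,CDSS18,KDR19}.

In fixed dimension, the optimal rates for the two unsupervised problems are known up to logarithmic factors. The dependence on the dimension has remained open, even at constant accuracy. Goyal and Rademacher \cite{GR09} proved that learning a convex body takes $2^{\Omega(\sqrt d)}$ samples, and Kur, Dagan and Rakhlin \cite{KDR19} raised this to $2^{\Omega(d)}$. To our knowledge, the best upper bound is $2^{O(d\log d)}$, for both problems and also for learning convex sets under a general log-concave distribution. For the standard estimators the extra logarithm is necessary: a polytope inscribed in the Euclidean ball needs $d^{\Omega(d)}$ vertices to contain most of its volume \cite{GRS97}.

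In this paper we show that $2^{O(d)}$ samples suffice for all three problems, and that the sample complexity at accuracy $\eps$ is $(1/\eps)^{\Theta(d)}$.

\subsection{Our Results}

We study the following problems. In each one, the learner knows $d$ and $\eps$ and must succeed with probability at least $0.9$.

\begin{definition}[Learning Problems]\label{def:problems}\leavevmode
\begin{enumerate}
\item (Convex Sets) The learner receives i.i.d.\ examples $(x,y)\in\R^d\times\{0,1\}$, where $x$ has an unknown log-concave density and the labels are arbitrary. It must output a hypothesis whose error is at most $\eps+\inf_{A}\pr[y\ne\ind_A(x)]$, where $A$ ranges over all convex sets.
\item (Convex Bodies) The learner receives i.i.d.\ uniform points from an unknown convex body $K$. It must output a set $\widehat K$ with $\vol(K\sd\widehat K)\le\eps\vol(K)$.
\item (Log-Concave Densities) The learner receives i.i.d.\ points from an unknown log-concave density $\rho$. It must output a density $\widehat\rho$ with $\tv(\rho,\widehat\rho)\le\eps$.
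\end{enumerate}
\end{definition}

\begin{theorem}[Sample Complexity]\label{thm:learning}
There are absolute constants $C,c>0$ such that each problem in Definition~\ref{def:problems} can be solved with $(2/\eps)^{Cd}$ samples, for all $d\ge1$ and $\eps\in(0,1)$. The learners are proper. For $d\ge3$ and $\eps\le c$, each problem requires at least $(c/\eps)^{(d-1)/2}$ samples.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
\textbf{Problem} & \textbf{This Work} & \textbf{Prior Work} & \textbf{References}\\
\midrule
Convex sets, log-concave marginal & $2^{O(d)}$ & $2^{O(d\log d)}$ & via \cite{Dud74,Bro76}\\
Convex bodies & $2^{O(d)}$ & $2^{O(d\log d)}$ & \cite{Bru16,DKS17}\\
Log-concave densities & $2^{O(d)}$ & $2^{O(d\log d)}$ & \cite{DKS17,KDR19}\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the number of samples at a small constant accuracy. A lower bound of $2^{\Omega(d)}$ holds in every row.}
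\label{table:comparison}
\end{table}

Our contribution is the upper bound (see Table~\ref{table:comparison}). The lower bound for the unsupervised problems is due to \cite{KDR19}, and Appendix~\ref{sec:lower} gives a short proof that covers all three problems. The upper bound comes from an estimate for the metric entropy of convex bodies. Throughout, $B$ is the origin-centered Euclidean ball of radius $\sqrt d$, whose volume is $2^{\Theta(d)}$.

\begin{theorem}[Main Theorem]\label{thm:main-intro}
For every $M\ge2$, the convex bodies $K\subseteq MB$ of volume at least $M^{-d}$ can be partitioned into $\exp(M^{O(d)})$ classes so that any two bodies in the same class satisfy
\[
\vol(K\sd K')\le\frac{\vol(K)+\vol(K')}{M}.
\]
\end{theorem}

Our results concern sample complexity only, since the learners search a cover of doubly exponential size. We also do not optimize the constant in the exponent. When $d$ is fixed and $\eps\to0$, the earlier bounds have the better constant.

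\subsection{Our Techniques}

\paragraph{Encoding a Convex Set by a Transport Potential}
Functions on a region of volume $2^{O(d)}$ with frequencies at most $\Lambda$ have roughly $O(\Lambda/\sqrt d)^d$ degrees of freedom. We can therefore afford frequencies of order $\sqrt d$. Truncating the indicator of $K$ at that level fails, because the indicator of a cube has most of its Fourier mass at frequencies of order $d$.

We instead fix a smooth reference density $\nu$ and consider the Brenier map $\nabla\varphi_K$ from $\nu$ to the Gaussian conditioned on $K$. However rough the boundary of $K$ is, estimates of Caffarelli \cite{Caf00} and Kolesnikov \cite{Kol13} give $\|\nabla^3\varphi_K\|_{L^2(\nu)}\le\sqrt d$ (Lemma~\ref{lem:third}). Discarding the frequencies above $\Lambda$ then costs about $\sqrt d/\Lambda^3$. For $\Lambda$ a large multiple of $\sqrt d$, this is a small multiple of $1/d$.

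\paragraph{Recovering the Set from Its Potential}
Our main step (Lemma~\ref{lem:stability}) shows that this accuracy is what we need. If $\varphi_K$ and $\varphi_{K'}$ are within $a$ of each other with high probability, then most of $K$ lies in the dilate of $K'$ by a factor $1+O(a)$. For $a\ll1/d$, such a dilation adds little measure. The proof is one integration by parts against a convex function that vanishes on $K'$. The only term with second derivatives has a favorable sign, so no surface area enters the bound.

\paragraph{Choosing the Reference Measure}
The remaining term in the integration by parts is the size of the score $\nabla\log\nu$ in the gauge of $K'$. For a Gaussian reference and a cube, this size is about $\sqrt{\log d}$, which would leave a factor $(\log d)^{O(d)}$ in the result. To avoid it, we first group the bodies according to a coarse polytope that they contain. For each group we build a reference measure whose score always lies in that polytope (Lemma~\ref{lem:reference}). The Blaschke--Santal\'o inequality shows that this measure still lives on a region of volume $2^{O(d)}$.

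\paragraph{Comparison to \cite{DKS17}}
The estimator of \cite{DKS17} is analyzed by replacing each level set of the density with an inscribed polytope and bounding the VC dimension of the resulting class. The ball forces such polytopes to have size $d^{\Omega(d)}$. We also pass to level sets (Section~\ref{sec:covers}). However, our polytopes only need to capture an exponentially small fraction of the volume, and the finer information is carried by the potential.

\subsection{Applications}

\paragraph{Suboptimality of Maximum Likelihood}
The maximum likelihood estimator of a convex body is the convex hull of the sample, and the log-concave maximum likelihood estimator is supported on that hull \cite{CSS10}. In fixed dimension both attain the minimax rate up to logarithmic factors, the latter in Hellinger distance \cite{Bru16,KS16,KDR19}. By \cite{GRS97}, both need $d^{\Omega(d)}$ samples to reach a small constant error on the uniform distribution over a ball. Theorem~\ref{thm:learning} shows that this exceeds the minimax sample size by a factor $d^{\Omega(d)}$.

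\paragraph{Regression and Low Intrinsic Dimension}
Bounded convex regression under an unknown log-concave design also takes only $(2/\eps)^{O(d)}$ samples (Theorem~\ref{thm:regression}). For convex sets that depend on an unknown $k$-dimensional projection, the exponent drops to $O(k)$, at an additive cost that is linear in $d$ (Theorem~\ref{thm:intrinsic}).

\subsection{Related Work}

\paragraph{Entropy and Polytope Approximation}
Dudley \cite{Dud74} and Bronshtein \cite{Bro76} bounded the entropy of convex bodies in the Hausdorff metric. Constant error in volume corresponds to relative Hausdorff error of order $1/d$, and at that scale the Hausdorff entropy is $d^{\Theta(d)}$. Approximation by polytopes in Gaussian measure was studied by De, Nadimpalli and Servedio \cite{DNS24}. Gorodzha, Hoehner and Kur \cite{GHK26} study polytopes in arbitrary position and discuss the connection with learning. They record a similar gap, between $\exp(\Omega(d))$ and $\exp(O(d\log d))$, for the worst-case number of vertices. Our covers are not made of small polytopes, so we do not resolve that question.

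\paragraph{Optimal Transport}
Statistical work on transport maps, such as \cite{HR21}, typically assumes that the map is smooth and estimates it in $L^2$. We use only the smoothness that log-concavity provides, and our conclusion is in total variation. Integration by parts against differences of convex functions also appears in the stability theory of transport maps \cite{DM23}, which bounds the change in the map by the change in the target. We need the opposite direction, with the correct dependence on $d$.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. A \emph{convex body} is a compact convex set with nonempty interior. Its support function is $h_K(x)=\max_{y\in K}x\cdot y$, and its polar is $K^\circ=\{h_K\le1\}$. We denote the standard Gaussian measure by $\gamma$, its density by $g$, and its conditioning on $K$ by $\gamma_K$. The letter $G$ denotes a standard Gaussian vector. We use the same symbol for a density and its measure.

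The letter $C$ denotes an absolute constant that may change between occurrences. The parameter $M$ is always at least $2$, so $M^{Cd}$ absorbs any factor that is polynomial in $d$ or of the form $2^{O(d)}$.

Comparison with the Gaussian density shows that $B$ and its hyperplane sections have volume at most $5^d$. An origin-symmetric convex body $S\subseteq MB$ with inradius $r$ lies in a slab of width $2r$. Hence
\begin{equation}\label{eq:inradius}
r\ge\frac{\vol(S)}{2(5M)^d}.
\end{equation}

We use the following known results.

\begin{fact}[Brenier, McCann, Caffarelli \cite{Bre91,McC97,Caf00,CP23}]\label{fact:transport}
Let $\nu=e^{-U}$ be a probability density on $\R^d$ with $U$ smooth and $0\preceq\nabla^2U\preceq I$, and let $K$ be a convex body. There is a convex $C^1$ function $\varphi$ such that $\nabla\varphi$ is $1$-Lipschitz, takes values in $K$, and pushes $\nu$ forward to $\gamma_K$.\footnote{The Lipschitz bound is stated in \cite{CP23} for targets with smooth positive densities. To obtain this form, apply it to $\gamma_K*\mathcal N(0,sI)$, whose potential has Hessian at least $I/(1+s)$, and let $s\to0$ using the Arzel\`a--Ascoli theorem.} Moreover, for almost every $x$,
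\begin{equation}\label{eq:jacobian}
\nu(x)=\gamma_K(\nabla\varphi(x))\,\det\nabla^2\varphi(x).
\end{equation}
\end{fact}

\begin{fact}[Blaschke--Santal\'o, see \cite{Sch14}]\label{fact:santalo}
Every origin-symmetric convex body $Q\subseteq\R^d$ satisfies $\vol(Q)\vol(dQ^\circ)\le\vol(B)^2$.
\end{fact}

\begin{fact}[Slicing Theorem \cite{KL25}, in the functional form of \cite{Bal88,Kla06}]\label{fact:slicing}
A log-concave density on $\R^d$ with covariance matrix $\Sigma$ is bounded by $C^d(\det\Sigma)^{-1/2}$.
\end{fact}

\begin{fact}[Hypothesis Selection \cite{Yat85,DL01}]\label{fact:selection}
Suppose we are given $N\ge2$ densities, one of which is within total variation distance $\eps$ of $\rho$. From $O(\eps^{-2}\log N)$ samples of $\rho$ we can select one that is within $4\eps$ of $\rho$, with probability at least $0.99$.
\end{fact}

\section{Main Result}\label{sec:main}

Let $\K_M$ be the family of convex bodies $K\subseteq MB$ with $\vol(K)\ge M^{-d}$.

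\begin{theorem}[Main Theorem, restated]\label{thm:main}
For all $d\ge1$ and $M\ge2$, the family $\K_M$ can be partitioned into at most $\exp(M^{Cd})$ classes so that $\vol(K\sd K')\le(\vol(K)+\vol(K'))/M$ whenever $K$ and $K'$ are in the same class.
\end{theorem}

We first prove the corresponding statement for Gaussian measure, and then average over translates.

\subsection{Gaussian Case}

\begin{proposition}\label{prop:gaussian}
The family $\K_M$ can be partitioned into at most $\exp(M^{Cd})$ classes so that $\gamma(K\sd K')\le(\gamma(K)+\gamma(K'))/M$ whenever $K$ and $K'$ are in the same class.
\end{proposition}

The error here is relative, and $\gamma(K)$ may be exponentially small. We begin with the coarse grouping, which combines an averaging argument of Stein \cite{Ste56} with a standard net.

\begin{lemma}[Common Cores]\label{lem:core}
There is a family of at most $\exp(M^{Cd})$ pairs $(z,Q)$ with the following properties. In each pair, $z\in\R^d$ and $Q\subseteq MB$ is an origin-symmetric convex body with $\vol(Q)\ge(10M)^{-d}$. Every $K\in\K_M$ contains $z+Q$ for some pair.
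\end{lemma}

\begin{proof}
The function $w\mapsto\vol(K\cap(w-K))$ is supported on $2K$ and has integral $\vol(K)^2$. So for some $z_0$, the symmetric body $S=(K-z_0)\cap(z_0-K)$ has volume at least $2^{-d}\vol(K)\ge(2M)^{-d}$. We have $S\subseteq(K-K)/2\subseteq MB$, and by \eqref{eq:inradius} the inradius of $S$ is at least $M^{-Cd}$. We can therefore fix a cubic grid, independent of $K$ and with at most $M^{Cd^2}$ points in $MB$, such that rounding to the grid moves any point by a vector in $S/100$.

Take a maximal subset of $S/2$ whose points are at pairwise distance more than $1/4$ in the norm with unit ball $S$. Comparing volumes shows that it has at most $5^d$ points. Round these points to the grid, and let $Q$ be the convex hull of the rounded points and their negatives. Then $Q\subseteq0.51S$, and by maximality $S/2\subseteq Q+0.26S$. Comparing support functions gives $Q\supseteq S/5$, so $\vol(Q)\ge(10M)^{-d}$.

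Let $z$ be the rounding of $z_0$. Then $z+Q\subseteq z_0+S\subseteq K$. The pair $(z,Q)$ is specified by at most $5^d+1$ grid points of $MB$, which gives the count.
\end{proof}

We now fix one pair $(z,Q)$ and consider only the bodies $K\in\K_M$ that contain $z+Q$. They will share the following reference measure.

\begin{lemma}[Reference Measure]\label{lem:reference}
There are a probability density $\nu=e^{-U}$ with $U$ smooth, and a set $\Omega\subseteq\R^d$, such that:
\begin{enumerate}
\item $\nabla U(x)\in Q$ and $0\preceq\nabla^2U(x)\preceq I$ for all $x$;
\item $\vol(\Omega)\le M^{Cd}$, $\ \int|x|^2\,d\nu\le M^{Cd}$, and $\int_{\Omega^c}(1+|x|^2)\,d\nu\le M^{-50d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h=h_Q$. Let $X_0$ have density proportional to $e^{-h}$, and let $\nu$ be the density of $X=X_0+G$, with $G$ independent of $X_0$. Then
\[
\nabla U(x)=\frac{\E[\nabla h(x-G)\,e^{-h(x-G)}]}{\E[e^{-h(x-G)}]}.
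\]
This is an average of points of $Q$, so it lies in $Q$. The function $U$ is convex because convolution preserves log-concavity. The function $\nu(x)e^{|x|^2/2}$ is proportional to $\E[e^{x\cdot X_0-|X_0|^2/2}]$, so it is log-convex. This gives $\nabla^2U\preceq I$.

By homogeneity, $\E[e^{h(X_0)/2}]=2^d$. Since $Q\subseteq MB$, we have $h(G)\le M\sqrt d\,|G|\le M(d+|G|^2)/2$. Therefore
\begin{equation}\label{eq:moment}
\E\bigl[e^{h(X)/(2M)}\bigr]\le2^d\,e^{d/4}\,\E\bigl[e^{|G|^2/4}\bigr]\le4^d.
\end{equation}
Applying \eqref{eq:inradius} to $Q$ gives $|x|\le M^{Cd}h(x)$, and hence $1+|x|^2\le M^{Cd}e^{h(x)/(4M)}$. Together with \eqref{eq:moment}, this bounds the second moment. For $\Omega=\{h\le M^{b}d\}$ it also gives
\[
\int_{\Omega^c}(1+|x|^2)\,d\nu\le M^{Cd}\exp(-M^{b-1}d/4),
\]
which is at most $M^{-50d}$ when $b$ is a large enough absolute constant. Finally, $\Omega=M^bdQ^\circ$, so Fact~\ref{fact:santalo} gives $\vol(\Omega)\le M^{bd}\,25^d(10M)^d$.
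\end{proof}

For each of our bodies $K$, let $\varphi_K$ be the potential from Fact~\ref{fact:transport}, normalized so that $\varphi_K(0)=0$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, also for vector- and tensor-valued functions. Fact~\ref{fact:transport} gives the pointwise bounds
\begin{equation}\label{eq:pointwise}
|\varphi_K(x)|\le M\sqrt d\,|x|,\qquad|\nabla\varphi_K|\le M\sqrt d,\qquad|\nabla^2\varphi_K|\le\sqrt d.
\end{equation}

The next lemma is a special case of Kolesnikov's Sobolev estimates for transport maps \cite{Kol13}. We give a finite-difference proof that needs no further regularity. It follows the transport proof of the Pr\'ekopa--Leindler inequality (see \cite{McC97}).

\begin{lemma}[Third Derivatives]\label{lem:third}
The function $\varphi_K$ has weak third derivatives, and $\|\nabla^3\varphi_K\|\le\sqrt d$.
\end{lemma}

\begin{proof}
Write $T=\nabla\varphi_K$ and $H=\nabla^2\varphi_K$. By Fact~\ref{fact:transport}, $0\prec H\preceq I$ almost everywhere. Fix $v\in\R^d$, and let $T_\pm(x)=T(x\pm v)$ and $H_\pm(x)=H(x\pm v)$.

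The map $\bar T=(T_++T_-)/2$ is Lipschitz and is the gradient of a convex function. The Legendre conjugate of that function is differentiable almost everywhere on its domain, so almost every point has at most one preimage under $\bar T$. The area formula then gives
\begin{equation}\label{eq:area}
\int\gamma_K(\bar T(x))\,\det\frac{H_+(x)+H_-(x)}{2}\,dx\le1.
\end{equation}
We bound both factors from below. By log-concavity, $\gamma_K(\bar T)\ge\sqrt{\gamma_K(T_+)\gamma_K(T_-)}$. On the set $\{0\prec H\preceq I\}$, the second derivative of $\log\det$ in a symmetric direction $A$ is $-\tr(H^{-1}AH^{-1}A)\le-|A|^2$. Hence
\[
\det\frac{H_++H_-}{2}\ge\sqrt{\det H_+\det H_-}\;\exp\bigl(|H_+-H_-|^2/8\bigr).
\]
By \eqref{eq:jacobian}, the integrand in \eqref{eq:area} is thus at least $\sqrt{\nu(x+v)\nu(x-v)}\,\exp(|H_+-H_-|^2/8)$. Since $\nabla^2U\preceq I$, the square root is at least $\nu(x)e^{-|v|^2/2}$. We obtain
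\[
\int\exp\bigl(|H_+-H_-|^2/8\bigr)\,d\nu\le e^{|v|^2/2},
\]
and Jensen's inequality gives $\|H_+-H_-\|\le2|v|$.

So the symmetric difference quotients of $H$ in any coordinate direction have norm at most $1$. They converge to $\partial_iH$ as distributions. By weak compactness, $\partial_iH\in L^2(\nu)$ and $\|\partial_iH\|\le1$. Summing the squares over $i$ proves the lemma.
\end{proof}

To exploit this bound, we show that a function is controlled by its gradient and by $M^{Cd}$ linear measurements. The count of measurements is the classical trace argument for time- and frequency-limiting operators \cite{Lan67}.

\begin{lemma}[Low-Frequency Measurements]\label{lem:frequency}
Let $\Lambda=20M^2\sqrt d$. There is an orthogonal projection $\Pi$ on $L^2(\nu)$ of rank at most $M^{Cd}$ such that every $f\in L^2(\nu)$ with weak gradient in $L^2(\nu)$ satisfies
\begin{equation}\label{eq:frequency}
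\|f\|\le2\|\Pi f\|+2\|f\ind_{\Omega^c}\|+\frac2\Lambda\|\nabla f\|.
\end{equation}
The same holds for tensor-valued $f$, with $\Pi$ applied to each entry.
\end{lemma}

\begin{proof}
The map $f\mapsto F=f\sqrt\nu$ is an isometry from $L^2(\nu)$ onto $L^2(\R^d)$, whose norm we denote by $\|\cdot\|_2$. We have $\nabla F=(\nabla f-f\nabla U/2)\sqrt\nu$ and $|\nabla U|\le M\sqrt d$. Let $P$ be the Fourier projection onto the frequencies $|\omega|\le\Lambda$. By Plancherel's theorem,
\[
\|F-PF\|_2\le\frac{\|\nabla F\|_2}{\Lambda}\le\frac{\|\nabla f\|}{\Lambda}+\frac{\|f\|}{4}.
\]
The operator $\ind_\Omega P$ has operator norm at most $1$, and its squared Hilbert--Schmidt norm is
\[
(2\pi)^{-d}\vol(\Omega)\vol(20M^2B)\le M^{Cd}.
\]
So at most $16M^{Cd}$ of its singular values exceed $1/4$. Let $\Pi$ be the projection onto the corresponding right singular vectors, transferred to $L^2(\nu)$ by the isometry. Then $\|\ind_\Omega PF\|_2\le\|\Pi f\|+\|f\|/4$. Substituting both estimates into
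\[
\|F\|_2\le\|\ind_\Omega PF\|_2+\|F-PF\|_2+\|\ind_{\Omega^c}F\|_2
\]
and rearranging gives \eqref{eq:frequency}. The tensor case follows from the triangle inequality in $\ell_2$.
\end{proof}

It remains to pass from closeness of potentials to closeness of sets.

\begin{lemma}[Stability]\label{lem:stability}
Let $K,K'\in\K_M$ both contain $z+Q$, and let $D=\varphi_K-\varphi_{K'}$. For $\lambda>0$, let $K'_\lambda=z+(1+\lambda)(K'-z)$. Then for every $a>0$,
\begin{equation}\label{eq:stability}
\gamma_K(\R^d\setminus K'_\lambda)\le\nu(|D|\ge a)+\frac{2a}{\lambda}.
\end{equation}
In particular, if $\|D\|\le1/(200M^5d)$, then $\gamma(K\sd K')\le(\gamma(K)+\gamma(K'))/M$.
\end{lemma}

\begin{proof}
Write $T=\nabla\varphi_K$ and $T'=\nabla\varphi_{K'}$, and define
\[
W(y)=\max\Bigl\{0,\ \max_{u\in(K'-z)^\circ}u\cdot(y-z)-1\Bigr\}.
\]
The function $W$ is convex and Lipschitz. It vanishes on $K'$ and exceeds $\lambda$ outside $K'_\lambda$. Let $W_\sigma(y)=\E[W(y+\sigma G)]$. This is a smooth convex function with bounded Hessian, and it converges to $W$ uniformly as $\sigma\to0$. Its gradient lies in $(K'-z)^\circ$.

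Consider the bounded Lipschitz vector field $Z(x)=\nabla W_\sigma(T(x))$. It has two properties.
\begin{itemize}
\item We have $Z\cdot\nabla U\le1$, because $\nabla U\in Q\subseteq K'-z$.
\item Almost everywhere, $\dv Z=\tr\bigl(\nabla^2W_\sigma(T)\,\nabla^2\varphi_K\bigr)\ge0$, because both matrices are positive semidefinite.
\end{itemize}
Let $\xi=a+\max\{-a,\min\{D,a\}\}$. This function is Lipschitz, takes values in $[0,2a]$, and has $\nabla\xi=\ind_{\{|D|<a\}}(T-T')$ almost everywhere. Convexity of $W_\sigma$ and integration by parts give
\[
\int_{\{|D|<a\}}\bigl(W_\sigma(T)-W_\sigma(T')\bigr)\,d\nu
\le\int Z\cdot\nabla\xi\,d\nu
=\int\xi\,(Z\cdot\nabla U-\dv Z)\,d\nu\le2a.
\]
There is no boundary term, since $\xi Z\nu$ and its weak derivatives are integrable. Now let $\sigma\to0$. The map $T'$ takes values in $K'$, so $W(T')=0$, and we get $\int_{\{|D|<a\}}W(T)\,d\nu\le2a$. Since $T$ pushes $\nu$ to $\gamma_K$, Markov's inequality gives \eqref{eq:stability}.

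For the second claim, take $\lambda=1/(12M^3d)$ and $a=\lambda/(8M)$. The hypothesis gives $\|D\|\le a/(2M)$. By Chebyshev's inequality, the right side of \eqref{eq:stability} is at most $1/(4M^2)+1/(4M)\le1/(2M)$.

Next, both $z$ and any $y\in K'$ lie in $MB$, so $|y+\lambda(y-z)|^2\ge|y|^2-4\lambda M^2d$. A change of variables gives
\[
\gamma(K'_\lambda)\le(1+\lambda)^de^{2\lambda M^2d}\,\gamma(K')\le e^{1/(4M)}\gamma(K')\le\Bigl(1+\frac1{2M}\Bigr)\gamma(K').
\]
Therefore
\[
\gamma(K\setminus K')\le\gamma(K\setminus K'_\lambda)+\gamma(K'_\lambda\setminus K')\le\frac{\gamma(K)+\gamma(K')}{2M}.
\]
Adding the same bound with $K$ and $K'$ exchanged completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
Assign each $K\in\K_M$ to a pair $(z,Q)$ from Lemma~\ref{lem:core} with $z+Q\subseteq K$. It suffices to partition the bodies assigned to a single pair. Associate with each such body the vector
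\[
\bigl(\Pi\varphi_K,\ \Pi\nabla\varphi_K,\ \Pi\nabla^2\varphi_K\bigr).
\]
It lies in a Euclidean space of dimension $m\le M^{Cd}$. By \eqref{eq:pointwise} and Lemma~\ref{lem:reference}, its norm is at most $M^{Cd}$. Divide this space into cubes of diameter $\zeta=1/(10^4M^5d)$, and put two bodies in the same class when their vectors lie in the same cube. The number of classes is at most $(M^{Cd}\sqrt m/\zeta)^m\le\exp(M^{Cd})$.

Let $K$ and $K'$ be in the same class, let $D=\varphi_K-\varphi_{K'}$, and let $j\in\{0,1,2\}$. Then $\|\Pi\nabla^jD\|\le\zeta$. By \eqref{eq:pointwise} and Lemma~\ref{lem:reference}, we also have $\|\ind_{\Omega^c}\nabla^jD\|\le2M\sqrt d\cdot M^{-25d}\le\zeta$. So Lemma~\ref{lem:frequency} gives
\[
\|\nabla^jD\|\le4\zeta+\frac2\Lambda\|\nabla^{j+1}D\|.
\]
Lemma~\ref{lem:third} gives $\|\nabla^3D\|\le2\sqrt d$. Chaining the three inequalities, we obtain
\[
\|D\|\le12\zeta+\frac{16\sqrt d}{\Lambda^3}=12\zeta+\frac{1}{500M^6d}\le\frac1{200M^5d}.
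\]
The proposition now follows from Lemma~\ref{lem:stability}.
\end{proof}

\subsection{From Gaussian Measure to Volume}

Lebesgue measure is an integral of translated Gaussians. On $MB$, a sum of $M^{Cd}$ of them approximates it well enough.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V=\vol((M+2)B)$, $\theta=M^{-d-1}/4$, and $J=\lceil V^3/\theta^2\rceil\le M^{Cd}$. Draw $y_1,\dots,y_J$ independently and uniformly from $(M+2)B$, and set
\[
w(x)=\frac VJ\sum_{j=1}^Jg(x-y_j).
\]
For $x\in MB$, the mean of $w(x)$ is $\pr[x+G\in(M+2)B]\in[3/4,1]$, and its variance is at most $V/J$. So the expectation of $\int_{MB}|w-\E w|$ is at most $V\sqrt{V/J}\le\theta$. Fix points $y_j$ for which this integral is at most $\theta$. Then every measurable $A\subseteq MB$ satisfies
\begin{equation}\label{eq:mixture}
\frac34\vol(A)-\theta\le\frac VJ\sum_{j=1}^J\gamma(A-y_j)\le\vol(A)+\theta.
\end{equation}

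If $K\in\K_M$, then $K-y_j\in\K_{4M}$ for every $j$. Put $K$ and $K'$ in the same class if, for every $j$, the bodies $K-y_j$ and $K'-y_j$ are in the same class of Proposition~\ref{prop:gaussian} with parameter $4M$. There are at most $\exp(J(4M)^{Cd})\le\exp(M^{Cd})$ classes.

Take two bodies in one class and let $s=\vol(K)+\vol(K')$. Since $s\ge2M^{-d}$, we have $\theta\le s/(8M)$. Summing the Gaussian bounds over $j$ and using \eqref{eq:mixture} gives
\[
\frac34\vol(K\sd K')\le\theta+\frac{s+2\theta}{4M}\le\frac{s}{2M}.
\]
Hence $\vol(K\sd K')\le s/M$.
\end{proof}

\section{Covering Bounds for Log-Concave Distributions}\label{sec:covers}

We first extend Theorem~\ref{thm:main} from sets to functions. Let $\F_M$ be the family of functions $f:\R^d\to[0,M^d]$ that vanish outside $MB$, have $\int f\le1$, and have convex superlevel sets.

\begin{proposition}\label{prop:functions}
The family $\F_M$ can be partitioned into at most $\exp(M^{Cd})$ classes of $L^1$ diameter at most $1/M$.
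\end{proposition}

\begin{proof}
Let $t=1/(8M\vol(MB))$. For integers $1\le j\le M^d/t$, let $K_j$ be the closure of $\{f\ge jt\}$. There are at most $M^{Cd}$ such levels, and
\[
\Bigl\|f-t\sum_j\ind_{K_j}\Bigr\|_{L^1}\le t\vol(MB)=\frac1{8M}.
\]
Let $M'=8M^2$. For each $j$, record either that $\vol(K_j)<(M')^{-d}$, or else the class of $K_j$ in Theorem~\ref{thm:main} with parameter $M'$. There are at most $\exp(M^{Cd})$ possible records.

Suppose that $f$ and $f'$ have the same record. The levels of small volume contribute at most $2M^d(M')^{-d}\le1/(4M)$ to $t\sum_j\vol(K_j\sd K'_j)$. The other levels contribute at most $(\int f+\int f')/M'\le1/(4M)$. Adding the two discretization errors gives $\|f-f'\|_{L^1}\le1/M$.
\end{proof}

\begin{definition}[Rounded Densities]
A log-concave density is \emph{rounded} if its mean has norm at most $2$ and its covariance matrix lies between $I/2$ and $2I$.
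\end{definition}

\begin{theorem}\label{thm:covers}
For all $d\ge1$ and $\eps\in(0,1)$, there are a family $\mathcal D$ of log-concave densities and a family $\Hyp$ of convex sets, each of size at most $\exp((2/\eps)^{Cd})$, such that the following hold for every rounded density $\rho$.
\begin{enumerate}
\item Some $\rho'\in\mathcal D$ has $\tv(\rho,\rho')\le\eps$.
\item For every convex set $A$, some $A'\in\Hyp$ has $\rho(A\sd A')\le\eps$.
\end{enumerate}
\end{theorem}

The family $\Hyp$ does not depend on $\rho$. This is what lets us learn when the marginal is unknown.

\begin{proof}
Let $M=C_0/\eps$ for a large absolute constant $C_0$. A rounded density has $\int|x|^2\,d\rho\le6d$, so its mass outside $MB$ is at most $6/M^2$. By Fact~\ref{fact:slicing}, it is bounded by $M^d$. Thus $\rho\ind_{MB}$ and $\rho\ind_{A\cap MB}$ belong to $\F_M$ for every convex $A$.

Classify the pairs $(\rho,A)$ according to the classes of these two functions in Proposition~\ref{prop:functions}. From each nonempty class choose one pair $(\rho',A')$, and put $\rho'$ in $\mathcal D$ and $A'$ in $\Hyp$. If $(\rho,A)$ is in the class of $(\rho',A')$, then $\|\rho-\rho'\|_{L^1}\le1/M+12/M^2\le\eps$, and
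\[
\rho(A\sd A')\le\frac6{M^2}+\int_{MB}|\rho\ind_A-\rho'\ind_{A'}|+\int_{MB}|\rho-\rho'|\le\frac6{M^2}+\frac2M\le\eps.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

Every learner in this section begins by using $O(d^2)$ samples to compute the empirical mean $\widehat m$ and covariance $\widehat\Sigma$. It then applies $x\mapsto\widehat\Sigma^{-1/2}(x-\widehat m)$ to all later samples. One-dimensional marginals of an isotropic log-concave distribution have bounded fourth moments, so by Chebyshev's inequality the transformed density is rounded with probability at least $0.99$. All of our problems are invariant under invertible affine maps. We may therefore assume that the density is rounded.

\paragraph{Convex Sets, Convex Bodies and Densities}
The upper bounds of Theorem~\ref{thm:learning} follow by selecting from a finite family.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:learning}]
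It suffices to achieve error $O(\eps)$ for small $\eps$, and then rescale $\eps$.

For convex sets, minimize the empirical error over the family $\Hyp$ of Theorem~\ref{thm:covers}, using $O(\eps^{-2}\log|\Hyp|)$ examples. Replacing $A$ by $A'$ changes the classification error by at most $\rho(A\sd A')$. So $\Hyp$ contains a set whose error is within $\eps$ of the optimum. By Hoeffding's inequality and a union bound, the output has excess error $O(\eps)$ with probability at least $0.99$.

For densities, apply Fact~\ref{fact:selection} to the family $\mathcal D$.

For convex bodies, write $u_K$ for the uniform density on $K$. First learn $\widehat\rho$ with $\tv(\widehat\rho,u_K)\le\eps$. Then output any convex body $\widehat K$ with $\tv(\widehat\rho,u_{\widehat K})\le\eps$. One exists, since $K$ qualifies. We have
\[
1-\frac{\vol(K\cap\widehat K)}{\max\{\vol(K),\vol(\widehat K)\}}=\tv(u_K,u_{\widehat K})\le2\eps.
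\]
For $\eps\le1/4$, this gives $\vol(K\sd\widehat K)\le8\eps\vol(K)$.
\end{proof}

\paragraph{Convex Regression}
Applying the cover to each sublevel set handles real-valued labels.

\begin{theorem}\label{thm:regression}
Suppose that $(x,y)\in\R^d\times[0,1]$ and that $x$ has an unknown log-concave density. From $(2/\eps)^{Cd}$ examples one can find, with probability at least $0.9$, a predictor whose expected squared loss is within $\eps$ of that of the best convex function from the support of $x$ to $[0,1]$.
\end{theorem}

\begin{proof}
Let $m=\lceil1/\eps\rceil$. Such a function $f$ is uniformly within $\eps$ of $\frac1m\sum_{j=1}^m(1-\ind_{A_j})$, where $A_j=\{f\le j/m\}$ is convex. Replacing each $A_j$ by its approximation in $\Hyp$ adds at most $\eps$ to the error in $L^1(\rho)$. The squared loss is $2$-Lipschitz on $[0,1]$. So empirical risk minimization over the resulting $|\Hyp|^m$ functions has excess loss $O(\eps)$ with $O(m\eps^{-2}\log|\Hyp|)$ examples.
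\end{proof}

\paragraph{Convex Sets of Low Intrinsic Dimension}
A convex set has intrinsic dimension at most $k$ if it has the form $\{x:Px\in A\}$, where $A\subseteq\R^k$ is convex and $P\in\R^{k\times d}$ has orthonormal rows.

\begin{theorem}\label{thm:intrinsic}
Convex sets of intrinsic dimension at most $k$ can be agnostically and properly learned under an unknown log-concave marginal from $(2/\eps)^{Ck}+O(dk^2\eps^{-2}\log(2/\eps))$ examples.
\end{theorem}

\begin{proof}
Let $M=C_0/\eps$ as before. Take an $\eta$-net, in operator norm, of the matrices with orthonormal rows. It can be chosen to have at most $(3/\eta)^{dk}$ elements. If $P'$ is the element nearest to $P$, then $\E|(P-P')x|^2\le6k\eta^2$. So $|(P-P')x|\le\sqrt\eta$ except with probability $6k\eta$.

The density of $P'x$ is rounded in $\R^k$. It is therefore bounded by $M^k$, and it has mass at most $6/M^2$ outside the ball of radius $M\sqrt k$. Inside that ball, the points within $\sqrt\eta$ of the boundary of $A$ have volume at most $\sqrt\eta\,M^{Ck}$. This follows from the coarea formula, since the parallel sets of $A$ are convex and the part of a convex surface inside a ball has no more area than the sphere.

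With $\eta=M^{-bk}$ for a large absolute constant $b$, we conclude that $\ind_A(Px)\ne\ind_A(P'x)$ with probability at most $\eps$. Now replace $A$ by its approximation from Theorem~\ref{thm:covers} in dimension $k$. The logarithm of the number of resulting hypotheses is $(2/\eps)^{Ck}+O(dk^2\log(2/\eps))$, and empirical risk minimization completes the proof.
\end{proof}

\begin{thebibliography}{CDSS18}

\bibitem[Bal88]{Bal88} K.~Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Mathematica}, 88, 1988.

\bibitem[Bre91]{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44, 1991.

\bibitem[Bro76]{Bro76} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.

\bibitem[Bru16]{Bru16} V.-E. Brunel. Adaptive estimation of convex and polytopal density support. \emph{Probability Theory and Related Fields}, 164, 2016.

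\bibitem[Caf00]{Caf00} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214, 2000.

\bibitem[CDSS18]{CDSS18} T.~Carpenter, I.~Diakonikolas, A.~Sidiropoulos, and A.~Stewart. Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. In \emph{COLT}, 2018.

\bibitem[CP23]{CP23} S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{Comptes Rendus Math\'ematique}, 361, 2023.

\bibitem[CSS10]{CSS10} M.~Cule, R.~Samworth, and M.~Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. \emph{Journal of the Royal Statistical Society B}, 72, 2010.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning multivariate log-concave distributions. In \emph{COLT}, 2017.

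\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[DM23]{DM23} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Mathematical Journal}, 172, 2023.

\bibitem[DNS24]{DNS24} A.~De, S.~Nadimpalli, and R.~A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. In \emph{FOCS}, 2024.

\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem[GHK26]{GHK26} Y.~Gorodzha, S.~Hoehner, and G.~Kur. Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions. arXiv:2610.34651, 2026.

\bibitem[GR09]{GR09} N.~Goyal and L.~Rademacher. Learning convex bodies is hard. In \emph{COLT}, 2009.

\bibitem[GRS97]{GRS97} Y.~Gordon, S.~Reisner, and C.~Sch\"utt. Umbrellas and polytopal approximation of the Euclidean ball. \emph{Journal of Approximation Theory}, 90, 1997.

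\bibitem[HR21]{HR21} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 49, 2021.

\bibitem[KDR19]{KDR19} G.~Kur, Y.~Dagan, and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

\bibitem[KL25]{KL25} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 35, 2025.

\bibitem[Kla06]{Kla06} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geometric and Functional Analysis}, 16, 2006.

\bibitem[Kol13]{Kol13} A.~V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. \emph{Theory of Probability and Its Applications}, 57, 2013.

\bibitem[KOS08]{KOS08} A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

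\bibitem[KS16]{KS16} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Annals of Statistics}, 44, 2016.

\bibitem[Lan67]{Lan67} H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Mathematica}, 117, 1967.

\bibitem[McC97]{McC97} R.~J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 1997.

\bibitem[Sch14]{Sch14} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem[Ste56]{Ste56} S.~Stein. The symmetry function in a convex body. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Yat85]{Yat85} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 1985.

\end{thebibliography}

\appendix

\section{A Matching Lower Bound}\label{sec:lower}

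A lower bound of this type for uniform distributions on convex bodies was proved in \cite{KDR19}. The argument below applies Assouad's method to a ball with some caps removed, and it also covers labeled examples.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:learning}]
Let $d\ge3$, $\eps\le2^{-12}$, and $t=2^{10}\eps\le1/4$. Let $\mu$ be the uniform distribution on the unit ball. A spherical cap of height $s$ has normalized area
\[
q(s)=c_d\int_0^s(v(2-v))^{(d-3)/2}\,dv,\qquad q(1)=\tfrac12.
\]
Rescaling $v$ shows that $q(\alpha s)\ge\alpha^{(d-1)/2}q(s)$ for $\alpha\in(0,1)$, and that $p:=q(t)\le\frac12(2t)^{(d-1)/2}\le\frac14$.

Choose $N=\lfloor1/(2p)\rfloor$ independent uniform unit vectors $u_i$, and let $S_i$ be the part of the ball where $u_i\cdot x>1-t$. Then $\mu(S_i)\le p$ and $Np\in[1/4,1/2]$. Let $E_i$ be the set of points that lie in $S_i$ and in no other cap.

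A fixed point with $1-t/d\le|x|\le1$ lies in $S_i$ with probability between $q((1-1/d)t)\ge p/2$ and $p$. So it lies in exactly one cap with probability at least $(Np/2)(1-Np)\ge1/16$. These points have measure at least $t/2$. We can therefore fix the vectors $u_i$ so that $m:=\sum_i\mu(E_i)\ge t/32=32\eps$.

For $\sigma\in\{0,1\}^N$, let $K_\sigma$ be the ball with every cap $S_i$ such that $\sigma_i=1$ removed. It is a convex body with $\mu(K_\sigma)\ge1/2$. The learner sees $n$ uniform points of $K_\sigma$, or $n$ points from $\mu$ labeled by $K_\sigma$. In both cases, flipping one bit of $\sigma$ changes the law of the data by at most $2pn$ in total variation.

Suppose that $n\le1/(4p)$ and that $\sigma$ is uniformly random. Then any estimate $\widehat\sigma$ errs on each bit with probability at least $1/4$. So $L=\sum_i\mu(E_i)\ind\{\widehat\sigma_i\ne\sigma_i\}$ has mean at least $m/4$. Since $L\le m$, we get $L>m/8\ge4\eps$ with probability at least $1/7$.

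On the other hand, a successful learner yields an estimate with $L\le4\eps$. If it outputs a set, let $\widehat\sigma_i=0$ exactly when the set contains at least half of $E_i$. If it outputs a density $\widehat\rho$, let $\widehat\sigma_i=0$ exactly when $\widehat\rho(E_i)\ge\mu(E_i)/2$. Each wrong bit contributes at least $\mu(E_i)/2$ to the $\mu$-measure of the symmetric difference, or to the $L^1$ error of the density. These errors are at most $\eps$ and $2\eps$, respectively.

Since $1/7>0.1$, every learner needs $n>1/(4p)\ge(2^{-12}/\eps)^{(d-1)/2}$ samples.
\end{proof}

\end{document}
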